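# The Exponential Price of Depth: A Width–Norm Trade-off and a Four-Dimensional Obstruction for Path-Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** E and Wojtowytsch showed that a unit-norm function in the depth-$L$ generalized Barron space can be approximated to accuracy $\varepsilon$ by a ReLU network of unit path norm and width $O(\varepsilon^{-2(L-1)})$. They asked whether this curse of depth can be avoided. We examine two natural ways out: allowing a larger norm, and fixing the input dimension.

For every path-norm budget we determine the dimension-free approximation exponent up to a logarithmic factor, and up to absolute constants when the budget is large. For each fixed $a>1$, width $O(\varepsilon^{-2a})$ requires, and is attained with, a path norm exponential in $L$. We then show that approximation without increase of the norm requires $\varepsilon^{-\Omega(L)}$ neurons already for the uniform distribution on the unit ball of $\mathbb R^4$. This refutes a recently claimed Monte Carlo rate. It also implies that the path-regularized estimator on $n$ points of $\mathbb R^4$ may reach its infinite-width limit only at width $n^{\Theta(L)}$.

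**Index Terms:** Path regularization, generalized Barron space, curse of depth, approximation lower bounds, multilevel Monte Carlo.

## I. Introduction

### A. Neural Networks and Their Approximation Theory

A wide two-layer network of bounded norm is an expectation over neurons. Sampling $m$ of them gives error $m^{-1/2}$ in any dimension and does not increase the norm [3].

A deep network is an iterated expectation, with nonlinearities between the levels. Sampling at every level produces a tree, and the rate falls to $m^{-1/(2(L-1))}$. E and Wojtowytsch [2] proved this bound and left its optimality open. Yu [1] recently asserted that the rate $m^{-1/2}$ holds at every depth with no increase of the norm, and based on it a theory of how generalization depends on width.

### B. Path Regularization

The norm of the approximant is part of the statistical question. The oracle inequality for path-regularized least squares, as used in [1], bounds the error by

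$$\|g-f^*\|^2+\lambda\,\nu(g),$$

up to constants. Here $g$ is any network of the available width and $\nu$ is its path norm. A comparison network of norm $F$ multiplies the shrinkage term by $F$.

A theory of finite-width path regularization therefore needs the best rate at each budget $F$. If a budget polynomial in $L$ restored a depth-independent rate, the curse of depth would matter little in statistics. The same would be true in low dimension if the curse required the dimension to grow.

### C. Our Contributions

1. *We obtain a width–norm trade-off for every budget and every depth $L\ge3$.* No budget subexponential in $L$ gives a depth-independent rate. The lower bound allows approximants of arbitrary depth and restricts only the width of their first hidden layer.
2. *We prove the curse of depth in dimension four* for norm-preserving approximation. The result covers both the $\ell^1$ path norm of [2] and the mixed norm of [1].
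3. *We derive consequences for the regularized problem,* concerning its optimal value at polynomial width and the size of its exact minimizers.

Section II reviews related work, and Sections III and IV fix the setting. Sections V–VII state the results, and Sections VIII and IX discuss them. All proofs are in Section X.

### D. Main Results at a Glance

**(i) The trade-off** (Theorem V.1). Let $\kappa=(2F)^{1/(L-2)}-1$, which is roughly the norm inflation allowed per layer. The worst-case width needed for accuracy $\varepsilon$ lies between constant multiples of $\varepsilon^{-2a_-}$ and $\varepsilon^{-2a_+}$, where

$$a_-=1+\frac{c}{\kappa},\qquad a_+=1+\frac{C\log(2+1/\kappa)}{\kappa},$$

and $c,C$ are absolute constants.

**(ii) Fixed dimension** (Theorem VI.1). For the uniform distribution on $\mathbf B^4$, the worst-case error of norm-preserving approximation at width $m$ is at least $c_L\,m^{-48/(L-4)}$.

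**The mechanism.** To locate a kink accurately, a network must average many features before applying the nonlinearity. We test for this averaging at different layers. A small norm forces the same paths to pass many of these tests, so the branching factors along a path multiply. A large norm lets different paths pass different tests.

**What is not claimed.** The two lower bounds are separate. The first uses the $\ell^1$ norm in growing dimension, and the second needs a budget close to one. Both are worst-case statements whose targets depend on the accuracy. A factor $\log(2+1/\kappa)$ remains open in (i).

## II. Related Work

The path norm was studied as a capacity measure in [4]. The associated function spaces were constructed in [2] and extended to other activations by Nakhleh and Nowak [7]. Barron and Klusowski [5] obtained sparse approximations by sampling paths, with bounds involving subnetwork variations. Sharp two-layer rates in fixed dimension are given in [6].

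Representer theorems provide minimizers of bounded width for the path norm [7]. For weight decay, width quadratic in the sample size suffices at every depth [8].

Depth separation results [9], [10] compare a deep target with a shallower approximant. In our results the approximant is as deep as the target.

The construction in [2] is a nested Monte Carlo estimator [11]. Multilevel Monte Carlo [12] brings the cost of repeatedly nested expectations close to $\varepsilon^{-2}$, as shown by Syed and Wang [13]. Related recursions underlie multilevel Picard methods [14]. Our upper bound applies this known idea and keeps track of its path norm. The main new content lies in the lower bounds.

Two other ingredients have precedents. Our integration by parts is the one used for the van Trees inequality [15]. Networks with nonnegative weights are input-convex [16], and their convex geometry has been used to prove depth lower bounds [17].

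## III. Notation

We write $\sigma(z)=\max\{z,0\}$ and $\mathbb N=\{0,1,\dots\}$. The Euclidean unit ball is $\mathbf B^d$. For $\mathbf k\in\mathbb N^D$, $|\mathbf k|$ is the sum of the entries and $s(\mathbf k)$ is the number of nonzero entries. Vector inequalities are coordinatewise.

| Symbol | Meaning |
|---|---|
| $L$, $D=L-1$ | depth; number of hidden layers |
| $\nu_1,\nu_2$ | $\ell^1$ path norm; mixed (PeSV) norm of [1] |
| $\mathcal B_q^L$ | unit ball of the generalized Barron space for $\nu_q$ |
| $F$, $\kappa$ | norm budget; $(2F)^{1/(L-2)}-1$ |
| $\mathcal E_L(m,F)$ | dimension-free approximation error |

## IV. Multilayer Neural Space and Problem Setup

A network of depth $L$ is a function

$$g(x)=a^\top\sigma\big(w^D\sigma(\cdots\sigma(w^1(x,1)))\big).$$

Its width is the size of its largest hidden layer. The weight of a path is the product of its edge weights.

For a first-layer neuron $n$, let $p_n$ be the total absolute weight of the paths from $n$ to the output. Define

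$$\nu_q(g)=\sum_n p_n\|w_n^1\|_q,\qquad q\in\{1,2\}.$$

These quantities refer to the given parametrization, and $\nu_2\le\nu_1$. Since $\sigma$ is 1-Lipschitz,

$$|g(x)-g(x')|\le\sum_n p_n\,|\langle w_n^1,(x-x',0)\rangle|.\tag{1}$$

The ball $\mathcal B_q^L$ is the uniform closure of the depth-$L$ networks with $\nu_q\le1$ [2], [7]. Thus $\mathcal B_1^L\subset\mathcal B_2^L$. A nonnegative signal can be carried through further layers at no cost in norm, and we use this without comment.

**Theorem IV.1** ([2, Theorem 3.6]; see [1, Section VI] for $q=2$). *Let $P$ be a probability measure on $[-1,1]^d$ if $q=1$, or on $\mathbf B^d$ if $q=2$. For every $f\in\mathcal B_q^L$ and integer $k\ge1$, some network with hidden widths $(k^{L-1},\dots,k)$ and $\nu_q\le1$ has $L^2(P)$ error at most $3(L-1)/\sqrt k$.*

Define

$$\mathcal E_L(m,F)=\sup_{d,P}\ \sup_{f\in\mathcal B_1^L}\ \inf_g\ \|f-g\|_{L^2(P)}.$$

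Here $P$ ranges over probability measures on $[-1,1]^d$, and $g$ over depth-$L$ networks of width at most $m$ with $\nu_1(g)\le F$.

## V. Approximation Under a Norm Budget

**Theorem V.1** (Width–norm trade-off). *There is an absolute constant $C$ with the following property. For $L\ge3$ and $F\ge1$, put*

$$\kappa=(2F)^{1/(L-2)}-1,\qquad a_-=1+\frac1{1000\kappa},\qquad a_+=1+\frac{C\log(2+1/\kappa)}{\kappa}.$$

*Then, for all $m\ge1$,*

$$c_{L,F}\,m^{-1/(2a_-)}\le\mathcal E_L(m,F)\le C_{L,F}\,m^{-1/(2a_+)}.$$

*The lower bound remains true for approximants with any depth, any 1-Lipschitz activation and unpenalized biases, provided that their first hidden layer has at most $m$ neurons.*

Solving for $F$ gives the price of a prescribed rate.

**Corollary V.2.** *Let $F^*(L,a)$ be the infimum of the budgets $F\ge1$ for which $\mathcal E_L(m,F)=O(m^{-1/(2a)})$. For each fixed $a>1$,*

$$F^*(L,a)=e^{\Theta(L)}\qquad(L\to\infty).$$

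*There are absolute constants $c,C>0$ such that, for $L\ge3$ and $1<a\le2$,*

$$\Big(\frac c{a-1}\Big)^{L-2}\le F^*(L,a)\le\Big(\frac C{a-1}\Big)^{L-2}.$$

The lower bound comes from the next proposition, which converts an accurate network into a fractional covering of a discrete simplex.

**Proposition V.3.** *Fix $L\ge3$, $F\ge1$ and an integer $k\ge1$. There are $\gamma\in(0,1/4]$ and $c'>0$ such that, for every $b>1$, some $d$, $P$ and $f\in\mathcal B_1^L$ have the following property.*

*Suppose that $g$ has $m$ first-layer neurons, $\nu_1(g)\le F$ and $\|f-g\|_{L^2(P)}\le c'b^{-k/2}$. Then there is a measure $\mu$ of mass at most $2F$ on $\{\zeta\in\mathbb N^D:|\zeta|\le\log_b(m/\gamma^2)\}$ satisfying*

$$\mu\{\zeta\ge\mathbf k\}\ge2^{-1-\min\{D,\,2s(\mathbf k)+1\}}\qquad\text{whenever }|\mathbf k|=k.\tag{2}$$

The entry $\zeta_\ell$ measures how much the approximant averages at level $\ell$ of the target. The measure $\mu$ records where it spends its path norm.

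## VI. The Curse of Depth in Dimension Four

In this section and its proofs, $c$ and $C$ denote positive constants depending only on $L$.

**Theorem VI.1.** *Let $L\ge5$ and let $P$ be uniform on $\mathbf B^4$. For every $0<\tau\le c$ there is $f_\tau\in\mathcal B_1^L$ such that every depth-$L$ network with*

$$\nu_2(g)\le1+\tau,\qquad\|f_\tau-g\|_{L^2(P)}\le\tau^6$$

*has at least $c\,\tau^{-(L-4)/8}$ neurons. Consequently, for $q\in\{1,2\}$,*

$$c\,m^{-48/(L-4)}\le\sup_{f\in\mathcal B_q^L}\ \inf_{\substack{\mathrm{width}(g)\le m\\ \nu_q(g)\le1}}\|f-g\|_{L^2(P)}\le C\,m^{-1/(2(L-1))}.$$

### A. The Target

Three coordinates $(x,u,v)$ carry the signal. The fourth will select the biases. Put

$$J=\lfloor(L-3)/2\rfloor,\quad K=100J^2,\quad\rho_0=0,\quad\rho_j=K^{2j-1}\ (j\ge1),\quad M=1+2\rho_J.$$

For $(t_1,\dots,t_J)\in[0,1]^J$ and $i=1,\dots,J$, define

$$\begin{aligned}
H_0&=\sigma(\sigma(x)-b_0),\\
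G_i&=\sigma\big(H_{i-1}+(\rho_i-\rho_{i-1})\sigma(u)-b_i'\big),\\
H_i&=\sigma\Big(\int_0^1G_i\,dt_i+(\rho_i-\rho_{i-1})\sigma(v)-b_i''\Big).
\end{aligned}\tag{3}$$

The output $H_J$ uses $2J+2\le D$ hidden layers. The paths starting from $(x,u,v)$ have total weight $M$.

Let $\Phi_0$ be the output when all biases vanish. For $1\le j\le J$, let $\Phi_j$ be the output when the only nonzero biases are

$$b_0=t_j,\qquad b_j'=4+10\rho_{j-1}/\rho_j,\qquad b_j''=10-10\rho_{j-1}/\rho_j.$$

Each $\Phi_j$ is easy to approximate by itself. The difficulty is to approximate all of them with one set of weights.

### B. Reduction to Nonnegative Weights

In the next two statements, the networks have inputs $(x,u,v)$. Every neuron and the output have an arbitrary bias, which is not counted in the norm.

**Lemma VI.2.** *Let $0<\eta\le1$. Suppose that depth-$L$ networks $g_0,\dots,g_J$ share their weights, have $\nu_2\le M+\eta$, and satisfy $|g_j-\Phi_j|\le\eta$ on $[-11,11]^3$.*

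*Replace each weight by its absolute value. Then there are biases for which the resulting networks $g_1^+,\dots,g_J^+$ have $\nu_1\le M+C\sqrt\eta$ and satisfy $|g_j^+-\Phi_j|\le C\sqrt\eta$ on $[-10,10]^3$.*

**Proposition VI.3.** *Let $0<\eta\le c$. Suppose that $g_1,\dots,g_J$ share nonnegative weights, have $\nu_1\le M+\eta$, and satisfy $|g_j-\Phi_j|\le\eta$ on $[-10,10]^3$. Then their common architecture has at least $c\,\eta^{-J/2}$ neurons.*

## VII. Consequences for Path Regularization

At unrestricted width, a target in $\mathcal B_1^L$ has optimal penalized population risk at most $\lambda$. Polynomial width can cost a factor exponential in the depth.

**Corollary VII.1.** *Fix $a>1$ and $L\ge3$, and suppose that*

$$F_a:=\tfrac12\Big(1+\frac1{2000(a-1)}\Big)^{L-2}\ge1.$$

*For every sufficiently small $\lambda>0$, there are $P$ and $f^*\in\mathcal B_1^L$ such that every network of width at most $\lambda^{-a}$ satisfies*

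$$\tfrac12\|g-f^*\|_{L^2(P)}^2+\lambda\nu_1(g)\ge F_a\lambda.$$

Next consider the estimator of [1]. The data are $y_i=f^*(x_i)+\epsilon_i$, with independent centered Gaussian errors of fixed variance. The objective is

$$\mathcal J_n(g)=\frac1{2n}\sum_{i=1}^n(y_i-g(x_i))^2+\lambda\nu_2(g).$$

**Corollary VII.2.** *Let $L\ge5$ and let the $x_i$ be independent and uniform on $\mathbf B^4$. Take $\lambda=n^{-\alpha}$ with $0<\alpha<1/2$, and fix $0<\beta<\min\{\alpha/12,\,1/2-\alpha\}$.*

*There are targets $f_n^*\in\mathcal B_2^L$ for which the following holds with probability tending to one. Every network minimizing $\mathcal J_n$ over all depth-$L$ architectures has at least $c_L\,n^{\beta(L-4)/8}$ neurons.*

**Remark VII.3** (The order of the exponent). Carathéodory's theorem, applied layer by layer, gives a minimizer of width at most $(n+1)^{L-1}$; compare [7]. The worst-case width at which the estimator reaches its infinite-width optimum is therefore $n^{\Theta(L)}$. For weight decay, the corresponding exponent is at most two [8].

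## VIII. Comparison with Existing Results

The ReLU approximation theorem in [1, Section VI] asserts error $O(Lm^{-1/2})$ at width $m$ without increasing $\nu_2$. Theorem VI.1 contradicts it for every $L>100$. Theorem V.1 contradicts its $\ell^1$ version for every $L\ge3$, even if any fixed multiple of the norm is allowed.

The gap in that proof is in its iterative sampling lemma. Convexity is used there to majorize a function by a convex combination, which is then sampled. The sample mean approximates the majorant, which need not be close to the original function.

Multilevel estimators [13] achieve a nearly depth-independent cost exponent by taking signed differences. Corollary V.2 shows that, for networks, every construction with such an exponent must pay an exponential price in path norm.

Finally, the targets in Theorem VI.1 are 1-Lipschitz functions of four variables. Piecewise linear interpolation approximates them with $O(\varepsilon^{-4})$ neurons at constant depth. The lower bound $\varepsilon^{-\Omega(L)}$ is therefore caused by the norm constraint.

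## IX. Discussion

1. Three widths should be distinguished: the width needed to interpolate, the width needed to approximate, and the width needed to attain the infinite-width norm. The last can have an exponent growing linearly with depth, even when the first two do not.
2. Corollaries VII.1 and VII.2 concern the penalized objective and its minimizers. They do not assert a lower bound on prediction error alone.
3. It remains open whether the factor $\log(2+1/\kappa)$ is necessary, and whether the curse persists in fixed dimension at a fixed budget $F>1$. We have not optimized the dimension four or the numerical constants.

## X. Supplementary Information

### A. Proofs of the Results in Section V

**Proof of Proposition V.3.**

*Step 1: the target.* Take a complete $B$-ary tree, with its leaves in layer $1$ and its root $o$ in layer $D+1$. The inputs are one coordinate $x_v$ for each leaf, together with $y_2,\dots,y_{D+1}$.

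Set $z_v=x_v$ at the leaves. At a node $u$ in layer $\ell\ge2$, set

$$z_u=\frac1B\sum_{c\text{ child of }u}\sigma(z_c)-\frac1D\sigma(y_\ell).$$

Then $z_o$ is a depth-$L$ network with $\nu_1=2$. We take $f=z_o/2$.

*Step 2: the distributions.* Let $\xi$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and put $\psi(t)=\pi\tan(\pi t/2)$. For Lipschitz $\phi$, integration by parts and direct calculation give

$$\mathbb E\phi'(\xi)=\mathbb E[\phi(\xi)\psi(\xi)],\qquad\mathbb E\psi(\xi)=0,\qquad\mathbb E\psi(\xi)^2=\pi^2.\tag{4}$$

Fix $\mathbf k$ with $|\mathbf k|=k$. Mark layers $1$ and $D+1$. Whenever $k_\ell>0$, also mark layers $\ell$ and $\ell+1$. List the marked layers as $D+1=\ell_0>\dots>\ell_r=1$. Then

$$r\le\min\{D,2s(\mathbf k)+1\}.$$

Call layer $\ell_i$ generation $i$. The *successors* of a node in one generation are its descendants in the next. Put

$$\gamma=\frac{2^{-D}}{120DF},\qquad h_i=b^{k_{\ell_i}},\qquad\delta_r=\frac1{4D},\qquad\delta_{i-1}=\frac{\gamma\delta_i}{\sqrt{h_i}}\quad(1\le i\le r).$$

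In particular, $\delta_0\ge\gamma^Db^{-k/2}/(4D)$.

Attach independent copies $\xi_u$ of $\xi$ and independent uniform signs $\varepsilon_u$ to the marked nodes. Set $\theta_o=\delta_0\xi_o$. If $c$ is a successor of $u$ and lies in generation $i$, set

$$\theta_c=\varepsilon_c\big(\theta_u+\delta_i(2+\xi_c)\big).$$

By induction $|\theta_u|\le4\delta_{i-1}\le\delta_i$, so the bracket lies in $[0,4\delta_i]$. Therefore

$$\mathbb E[\sigma(\theta_c)\mid\theta_u]=\theta_u/2+\delta_i.\tag{5}$$

Let $P_{\mathbf k}$ be the law of the following input. We set $x_v=\theta_v$, set $y_{\ell_{i-1}}=D2^{i-r}\delta_i$ for $1\le i\le r$, and set the other $y_\ell$ to zero. All coordinates lie in $[-1,1]$.

An unmarked layer only averages nonnegative values. Each average over successors has at least $B$ conditionally independent terms. By (5) and induction from the leaves,

$$\|z_u-2^{i-r}\theta_u\|_2\le(r-i)B^{-1/2}$$

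for $u$ in generation $i$.

Let $P$ be the uniform mixture of the $P_{\mathbf k}$. Their number depends only on $k$ and $D$. Choose $c'$ small, independently of $b$, and then $B$ large. After replacing $g$ by $2g$, the hypothesis gives $\nu_1(g)\le2F$ and

$$e:=\|g-2^{-r}\theta_o\|_2\le2^{-D}\delta_0/26\qquad\text{for every }\mathbf k.\tag{6}$$

*Step 3: the measure.* With $y$ fixed, normalizing (1) gives

$$|g(x)-g(x')|\le\sum_{n=1}^mp_n|\langle w_n,x-x'\rangle|,\qquad\|w_n\|_1\le1,\quad\sum_np_n\le2F.\tag{7}$$

The $p_n$ and $w_n$ do not depend on $y$. This is the only property of the approximant that we use.

Give leaf $v$ the mass $\sum_np_n|w_{nv}|$. Write $p(A)$ for the mass of a set of leaves, and $p(u)$ for the mass of the leaves below $u$. Define

$$\Sigma=\{v:\max_n|w_{nv}|>\gamma^2\},\qquad\text{so that }|\Sigma|\le m/\gamma^2.$$

Let $N(u)$ count the leaves of $\Sigma$ in the subtree of $u$. For $v\in\Sigma$ with ancestors $v=u_1,u_2,\dots,u_{D+1}=o$, define

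$$\zeta_\ell(v)=\Big\lfloor\log_b\frac{N(u_{\ell+1})}{N(u_\ell)}\Big\rfloor.$$

Then $|\zeta(v)|\le\log_b|\Sigma|$. Let $\mu$ be the image under $\zeta$ of the restriction of $p$ to $\Sigma$. This measure does not depend on $\mathbf k$.

Now fix $\mathbf k$. Call a successor $c$ of $u$, with $c$ in generation $i$, *heavy* if $N(c)>N(u)/h_i$. Each $u$ has at most $h_i$ heavy successors. Let $\mathcal T$ be the set of leaves reached from the root with no heavy step.

Every $v\in\mathcal T\cap\Sigma$ satisfies $\zeta(v)\ge\mathbf k$. It therefore suffices to show that $p(\mathcal T\cap\Sigma)\ge2^{-r-1}$.

*Step 4: the total response.* For a marked node $u$, let $V_u$ be the product of the signs from generation $1$ down to $u$ inclusive. Put $V_o=1$. Then $\partial x_v/\partial\xi_o=\delta_0V_v$.

The vector $x$ has a density, so $g$ is almost surely differentiable at $x$. By (4),

$$\mathbb E\sum_vV_v\partial_vg=\delta_0^{-1}\mathbb E[g\,\psi(\xi_o)]\ge2^{-r}-\pi e/\delta_0.\tag{8}$$

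*Step 5: heavy steps contribute little.* Group the leaves outside $\mathcal T$ by the node $u$ from which their first heavy step starts. Suppose that $u$ is in generation $i-1$, and put

$$\Psi_u=\sum_{c\text{ heavy successor of }u}\psi(\xi_c),\qquad\|\Psi_u\|_2\le\pi\sqrt{h_i}.$$

For a leaf $v$ in the subtree of $c$, we have $\partial x_v/\partial\xi_c=\delta_iV_uV_v$. By (4), the contribution of this group to (8) is

$$\delta_i^{-1}\mathbb E[V_u\,g\,\Psi_u].\tag{9}$$

If $u=o$, then $\Psi_o$ is centered and independent of $\theta_o$. We may therefore subtract $2^{-r}\theta_o$ from $g$. This bounds (9) by $\pi e\sqrt{h_1}/\delta_1\le\pi e/\delta_0$.

If $u\ne o$, flip the sign $\varepsilon_u$. This preserves the law, reverses $V_u$ and fixes $\Psi_u$. It moves each leaf below $u$ by $2|\theta_u|\le8\delta_{i-1}$ and fixes all other leaves. By (7), the absolute value of (9) is at most

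$$\delta_i^{-1}\cdot4\delta_{i-1}p(u)\cdot\pi\sqrt{h_i}=4\pi\gamma\,p(u).$$

The sum over all $u\ne o$ is at most $4\pi D\gamma\cdot2F$.

*Step 6: small weights contribute little.* The leaf signs $V_v$ are independent and uniform. By (7), the leaves in $\mathcal T\setminus\Sigma$ contribute at most

$$\sum_np_n\Big(\sum_{v\notin\Sigma}w_{nv}^2\Big)^{1/2}\le2F\gamma.$$

The leaves in $\mathcal T\cap\Sigma$ contribute at most their mass. Combining these estimates with (6) and (8),

$$p(\mathcal T\cap\Sigma)\ge2^{-r}-2\pi e/\delta_0-2F\gamma(4\pi D+1)\ge2^{-r-1}.\qquad\blacksquare$$

**Proof of the lower bound in Theorem V.1.** Let $a\ge1$. Suppose that, for every $k\ge1$, some measure of mass at most $2F$ on $\{|\zeta|\le ak\}$ satisfies (2). We show that $a>a_-$.

A vector $\zeta$ with $|\zeta|\ge k$ dominates at most $\binom{|\zeta|-k+D-1}{D-1}$ vectors of sum $k$. Summing (2) over all $\mathbf k$ gives

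$$2F\binom{\lfloor ak\rfloor-k+D-1}{D-1}\ge2^{-D-1}\binom{k+D-1}{D-1}.$$

Let $k\to\infty$. Since $(D+1)/(D-1)\le3$, we obtain

$$a-1\ge\frac1{8(1+\kappa)}.\tag{10}$$

This proves $a>a_-$ when $\kappa\ge1$.

For $\kappa<1$, take $k=\lceil\log(8F)\rceil$, so that $k\le5\log(2F)\le5D\kappa$. If $k\le D$, average (2) over the zero–one vectors of sum $k$. A given $\zeta$ dominates at most a fraction $(ak/D)^k$ of them. Hence

$$2F(ak/D)^k\ge4^{-k-1},\qquad\text{so}\qquad a\ge\frac D{4\mathrm ek}.$$

The last inequality is trivial if $k>D$. Thus $a\ge1/(20\mathrm e\kappa)$ in both cases. By (10), $a-1\ge a/17>1/(1000\kappa)$, as required.

It follows that for $a=a_-$ there is a $k$, depending only on $L$ and $F$, for which no such measure exists. Given $m$, apply Proposition V.3 with this $k$ and with $b^{a_-k}=m/\gamma^2$. Every admissible approximant has error greater than

$$c'b^{-k/2}=c'(m/\gamma^2)^{-1/(2a_-)}.$$

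Inequality (7) holds for any depth, biases and 1-Lipschitz activation. This proves the last assertion of the theorem. $\blacksquare$

**Proof of the upper bound in Theorem V.1.** By density, we may assume that $f$ is a finite network.

A network with $\ell$ hidden layers and $\nu_1\le1$ can be written as $f=\mathbb E[\chi\,\sigma(f')]$. Here $\chi\in\{\pm1\}$, and $f'$ is a random network with $\ell-1$ hidden layers and $\nu_1\le1$.

Fix an integer $k\ge1$ and let $b\ge2$ be an integer. We define random networks $R_j(f)$ for $0\le j\le k$, starting from $R_0=0$. For $\ell=1$, let $R_j(f)$ be the average of $b^j$ independent copies of $\chi\sigma(f')$. For $\ell\ge2$, set

$$R_j(f)=\sum_{i=1}^j\operatorname{Avg}_{b^{j-i+1}}\Big[\chi\big(\sigma(R_i(f'))-\sigma(R_{i-1}(f'))\big)\Big].$$

Here $\operatorname{Avg}_N$ averages $N$ independent copies, and different averages are independent.

We claim that $\mathbb E|R_j(f)(x)-f(x)|^2\le c_\ell b^{-j}$, where $c_\ell=(4k+1)^{\ell-1}$. This is clear if $\ell=1$ or $j=0$. In the inductive step the expectations telescope, so the squared bias is at most $c_{\ell-1}b^{-j}$. The variance is at most

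$$\sum_{i=1}^jb^{-(j-i+1)}\cdot4c_{\ell-1}b^{-(i-1)}\le4kc_{\ell-1}b^{-j}.$$

This proves the claim. The same recursion shows that $R_j(f)$ has $O_{k,\ell}(b^{j+\ell-1})$ neurons.

Its path norm is at most $N_\ell(j)$, where $N_\ell(0)=0$, $N_1(j)=1$ for $j\ge1$, and

$$N_\ell(j)=\sum_{i=1}^j\big(N_{\ell-1}(i)+N_{\ell-1}(i-1)\big).$$

Therefore, for $0<z<1$,

$$\sum_{j\ge1}N_D(j)z^{j-1}=\frac1{1-z}\Big(\frac{1+z}{1-z}\Big)^{D-1},\qquad N_D(k)\le z^{1-k}\Big(\frac{1+z}{1-z}\Big)^{D-1}.$$

Choose $b\asymp m^{1/(k+D-1)}$. If $N_D(k)\le F$, some realization gives $\mathcal E_L(m,F)=O(m^{-1/(2a)})$ with $a=1+(D-1)/k$. It remains to choose $k$.

If $F<2$, take $k=1$. Then $N_D(1)=1$ and $a-1=D-1\le3/\kappa$.

If $F\ge2$, put

$$\varphi=\frac{\log F}{D-1},\quad s=\min\{1,\varphi/2\},\quad z=\tanh\frac{\varphi-s}2,\quad k=1+\Big\lfloor\frac{(D-1)s}{\log(1/z)}\Big\rfloor.$$

Then $N_D(k)\le F$ and

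$$a-1\le\frac1s\log\Big(1+\frac2{e^{\varphi-s}-1}\Big).$$

For $\varphi\ge2$, this is $O(e^{-\varphi})=O(1/\kappa)$. For $\varphi\le2$, we have $\kappa\asymp\varphi$, and it is $O(\kappa^{-1}\log(2+1/\kappa))$. $\blacksquare$

**Proof of Corollary V.2.** Attaining the rate $m^{-1/(2a)}$ forces $a\ge a_-$, which means $\kappa\ge1/(1000(a-1))$. Conversely, $a_+\le a$ once $\kappa\ge\max\{1,C'/(a-1)\}$, for an absolute constant $C'$. Substitute these bounds into $2F=(1+\kappa)^{L-2}$. $\blacksquare$

### B. Proofs of the Results in Section VI

We first evaluate the targets. Put $q(x)=\int_0^1\sigma(x-t)\,dt$, so that $q'(x)=\min\{1,\sigma(x)\}$. When $j\ge1$ is fixed, write

$$[x,U,V]=(x,U/\rho_j,V/\rho_j),\qquad\Lambda_j(x,u,v)=(\rho_J-\rho_j)(u+v).$$

Substitution in (3) gives $\Phi_0=\sigma(x)+\rho_J(\sigma(u)+\sigma(v))$ and

$$(\Phi_j-\Lambda_j)[x,U,V]=
\begin{cases}
q(x+U-4),&0\le U\le4,\ V=10,\\
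\sigma(q(x)+U+V-14),&U\ge5,\ V\ge0.
\end{cases}\tag{11}$$

In particular, $\Phi_j$ is affine on $[9,11]^3$, with gradient $(1,\rho_J,\rho_J)$.

A neuron is *active* at a point if its preactivation is positive there. A path is active if all its neurons are. A *node* is an input, a neuron or the output, and $h_n$ is the value of node $n$. The *mass* of a set of paths is its total absolute weight.

**Proof of Lemma VI.2.**

*Step 1: from $\nu_2$ to $\nu_1$.* Let $Z$ be uniform on $\{\pm1\}^3$. Then

$$\Gamma(w):=\mathbb E|\langle w,Z\rangle|=\max\{\|w\|_\infty,\|w\|_1/2\}\le\|w\|_2.$$

For a unit vector $w$, we have $\|w\|_1\le1+3\sqrt{1-\Gamma(w)}$. Indeed, if $\Gamma(w)\le\sqrt3/2$, this follows from $\|w\|_1\le\sqrt3$. Otherwise $\Gamma(w)=\|w\|_\infty$, and the two smaller absolute coordinates sum to at most $2\sqrt{1-\Gamma(w)}$.

Expand $g_0(Z)-g_0(0)$ over the paths from first-layer neurons to the output, using the secant slopes of $\sigma$. A path from neuron $n$ with weight $\omega$ contributes $\omega\langle w_n,Z\rangle$ times a number in $[0,1]$. Its expected contribution is at most $|\omega|\Gamma(w_n)/2$.

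Since $\mathbb E\Phi_0(Z)-\Phi_0(0)=M/2$, we get $\sum_np_n\Gamma(w_n)\ge M-4\eta$. Thus

$$\sum_np_n\big(\|w_n\|_2-\Gamma(w_n)\big)\le5\eta.$$

By Cauchy–Schwarz, $\nu_1\le M+\eta'$, where $\eta'=C\sqrt\eta\ge\eta$.

*Step 2: most paths have consistent signs.* Fix $j\ge1$. From $(10,10,10)$ to $(11,11,11)$, the function $g_j$ increases by at least $M-2\eta'$. Its derivative along this segment is almost everywhere the signed sum of the weights of the active paths. Hence there is a point $p^*$ on the segment at which the negative or inactive paths have mass at most $3\eta'$.

For a neuron $n$, let $\chi_n$ be the majority sign, by mass, of the paths from the inputs to $n$. Put $\chi_n=1$ at the inputs and at the output.

Let $\alpha\ge\alpha'$ be the majority and minority masses entering a neuron. Let $\beta$ and $\beta'$ be the masses leaving it with signs $\chi_n$ and $-\chi_n$. Then

$$\alpha'(\beta+\beta')\le\alpha'\beta+\alpha\beta'.$$

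So the full paths that reach this neuron with the minority sign have no more mass than the negative paths through it.

Call an edge from $n'$ to $n$ *bad* if its sign differs from $\chi_n\chi_{n'}$. Call a neuron bad if it is inactive at $p^*$. Summing over the layers, the paths containing a bad edge or a bad neuron have mass at most $C\eta'$.

*Step 3: the new biases.* Choose them layer by layer. If $\chi_n=1$, preserve the preactivation at $p^*$. If $\chi_n=-1$, make the neuron active throughout $[-11,11]^3$. Preserve the output value at $p^*$.

Fix $p\in[-10,10]^3$. Let $\Delta_n=h_n(p)-h_n(p^*)$, and define $\Delta_n^+$ in the same way for the new network. Since $p\le p^*$, every $\Delta_n^+$ is nonpositive.

At a neuron that is not bad, let $z>0$ be the original preactivation at $p^*$, and put $\phi(t)=\sigma(z+t)-z$. Then

$$\Delta_n=\phi\Big(\sum_{n'}w_{nn'}\Delta_{n'}\Big),\qquad\chi_n\Delta_n^+=\phi\Big(\chi_n\sum_{n'}|w_{nn'}|\Delta_{n'}^+\Big).$$

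For $\chi_n=-1$, the second identity holds because $\phi(t)=t$ for $t\ge0$. Both identities hold at the output with $\phi(t)=t$.

The function $\phi$ is 1-Lipschitz. Also, $|\Delta_n|$ and $|\Delta_n^+|$ are each at most $22$ times the mass entering $n$. By induction, $|\Delta_n-\chi_n\Delta_n^+|$ is at most $44$ times the mass of the paths ending at $n$ that contain a bad edge or a bad neuron. At the output this gives $|g_j(p)-g_j^+(p)|\le C\eta'$. $\blacksquare$

**Proof of Proposition VI.3.** We attach $J$ labels to a random path. We show that they are nearly independent and uniform, and yet are determined by a single node.

*Step 0: a random path.* Let $N^x(n)$, $N^u(n)$ and $N^v(n)$ be the masses of the paths from the three inputs to $n$. Unit increments from $(9,9,9)$ bound their output values from below, and the norm constraint bounds their sum from above. Thus at the output they equal $(1,\rho_J,\rho_J)+O(\eta)$. Rescale the output so that $N^x=1$ there. This changes $\eta$ by a constant factor.

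Every $h_n$ is convex and coordinatewise nondecreasing. Let $\nabla h_n(p)$ be the vector of masses of the paths ending at $n$ that are active at $p$. By induction, it is a subgradient at every $p$.

Start at the output, and move from $n$ to a predecessor $n'$ with probability

$$w_{nn'}N^x(n')/N^x(n).$$

This Markov chain $(n_i)$ ends at the input $x$, and its law does not depend on $j$. Write $\mathcal F_i$ for its filtration and put $\bar h_n=h_n/N^x(n)$.

The derivative $\partial_x\bar h_n(p)$ is the probability that the path started at $n$ is active at $p$. Let $A(p)$ be the indicator that the whole path is active at $p$. Then $\mathbb EA(p)=\partial_xg_j(p)$.

We repeatedly use the following form of optional stopping. Suppose that $Z_n\ge0$ at all nodes, and that $Z_n\ge\sum_{n'}w_{nn'}Z_{n'}$ at all nodes visited before a stopping time $S$. Then

$$\mathbb E\big[Z_{n_S}/N^x(n_S)\big]\le Z_{\rm out}.\tag{12}$$

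Let $S(p)$ be the first visit to a neuron inactive at $p$, or the final time if there is none. Define the *type* of a node by $\varrho(n)=N^u(n)/N^x(n)$. We need four consequences of (12).

**(a)** The type is a nonnegative supermartingale. Take $Z=N^u$.

**(b)** We have $\mathbb E\varrho(n_{S(p)})\le N^u({\rm out})-\partial_ug_j(p)$. Take $Z_n=N^u(n)-\partial_uh_n(p)$.

**(c)** For all points $p,p'$,

$$\mathbb E\big[\bar h_{n_{S(p)}}(p');\,A(p)=0\big]\le g_j(p')-g_j(p)-\langle\nabla g_j(p),p'-p\rangle.$$

Take $Z_n$ to be the expression on the right with $h_n$ in place of $g_j$. It satisfies the required inequality at neurons active at $p$, and it equals $h_n(p')$ at inactive ones.

**(d)** Suppose that $p'$ is obtained from $p$ by increasing the coordinate $\iota\in\{x,v\}$ by $\Delta\ge0$. Then (12) applies to $Z_n=N^\iota(n)\Delta-h_n(p')+h_n(p)$. This is because $\sigma$ is nondecreasing and 1-Lipschitz.

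For $0\le j\le J$, let $T_j$ be the first time at which the type is at most $K^{2j}$. The input $x$ has type zero, so these times are finite, and $T_J\le\dots\le T_0$.

In Steps 1–4, fix $j\ge1$ and use the network $g_j$. For $t\in[0,1]$, set

$$p_t=[t,10,10],\qquad r_t=[2,2+t,10],\qquad s_t=[t-\sqrt\eta,4,10].$$

Compare subgradients with difference quotients of step $\sqrt\eta$, and use (11). This gives

$$\mathbb EA(p_t),\ \mathbb EA(r_t),\ \mathbb EA(s_t)=t+O(\sqrt\eta).\tag{13}$$

For an integer $Q$ to be chosen later, define the label

$$I_j=\#\{1\le i<Q:A(p_{i/Q})=0\}\in\{0,\dots,Q-1\}.$$

*Step 1: the end of the path determines the label.* By (11) and a backward difference, $\partial_ug_j(p_0)\ge\rho_J-C\eta$. Hence (b) gives $\mathbb E\varrho(n_{S(p_0)})\le C\eta$.

Nodes visited before $T_0$ have type greater than one. So, except with probability $C\eta$, all neurons visited before $T_0$ are active at $p_0$, and therefore at every $p_t$.

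Define $\check I_j$ like $I_j$, using only the path from time $T_0$ onward. Then

$$\mathbb P(\check I_j\ne I_j)\le C\eta.\tag{14}$$

*Step 2: the label can also be read at the points $r_t$.* By (11), $\Phi_j$ is affine on the segment from $[3,1+t,10]$ through $r_t$ to $[t,4,10]$. Apply (c) with $p=r_t$ and $p'=[t,4,10]$. The subgradient inequality toward $[3,1+t,10]$ shows that its right side is at most $C\eta$.

For every neuron on the path, convexity and nonnegativity give $\bar h_n[t,4,10]\ge\sqrt\eta\,\partial_x\bar h_n(s_t)$. Consequently,

$$\mathbb P\big(A(r_t)=0,\ A(s_t)=1\big)\le C\sqrt\eta.$$

By monotonicity, $A(s_t)\le A(p_t)$. Together with (13), these facts imply

$$\mathbb P\big(A(r_t)\ne A(p_t)\big)\le C\sqrt\eta.\tag{15}$$

*Step 3: the beginning of the path determines the label.* Call a neuron *exceptional* if its type is at most $\rho_j/4$ and it is inactive at $r_0=[2,2,10]$. At such a neuron,

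$$\partial_x\bar h_n(s_1)\le\bar h_n[2,4,10]\le2\varrho(n)/\rho_j\le\tfrac12.$$

After reaching an exceptional neuron, the path is therefore inactive at $s_1$ with conditional probability at least $1/2$. By (13), the probability of reaching one is at most $C\sqrt\eta$.

By (a) and the maximal inequality, the type exceeds $\rho_j/4$ at or after $T_{j-1}$ with probability at most $4K^{2j-2}/\rho_j=4/K$. Outside these two events, every neuron from $T_{j-1}$ onward is active at $r_0$, and hence at all $r_t$.

Let $\hat I_j$ count the indices $1\le i<Q$ for which some neuron visited before $T_{j-1}$ is inactive at $r_{i/Q}$. It is $\mathcal F_{T_{j-1}}$-measurable. By (15),

$$\mathbb P(\hat I_j\ne I_j)\le4/K+CQ\sqrt\eta.\tag{16}$$

*Step 4: earlier on the path, the label is still uniform.* Put $p_*=[1,9,1]$, $S_j=S(p_*)$ and $\bar h=\bar h_{n_{S_j}}$. By (11), $\Phi_j=\Lambda_j$ near $p_*$. Hence

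$$\nabla g_j(p_*)=\nabla\Lambda_j+O(\eta).$$

It follows that $\mathbb EA(p_*)\le C\eta$. By (b), it also follows that $\mathbb E\varrho(n_{S_j})\le\rho_j+C\eta$. Markov's inequality then gives

$$\mathbb P(T_j>S_j)\le2/K.\tag{17}$$

For $t\in[-1,3]$, we have $\Phi_j=\Lambda_j$ at $[t,10,4-q(t)]$. Apply (c) with $p=p_*$. On the event $A(p_*)=1$, the function $\bar h$ is just $x$, so altogether

$$\mathbb E\,\big|\bar h[t,10,4-q(t)]\big|\le C\eta.$$

From this point to $[t,10,10]$, the function $\Phi_j$ has $v$-slope $\rho_J$. Put

$$\phi(t)=\bar h[t,10,10],\qquad R=\frac{N^v(n_{S_j})}{\rho_jN^x(n_{S_j})}.$$

Applying (d) in the coordinate $v$ gives

$$\mathbb E|\phi(t)-R(q(t)+6)|\le C\eta.$$

Applying (d) in the coordinate $x$ gives $\mathbb E|\phi(2)-\phi(1)-1|\le C\eta$. Since $q(2)-q(1)=1$, we get $\mathbb E|R-1|\le C\eta$. Therefore

$$\mathbb E|\phi(t)-q(t)-6|\le C\eta\qquad(-1\le t\le3).$$

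The function $\phi$ is convex. Difference quotients of step $\sqrt\eta$ thus give $\mathbb E|\partial_x\bar h(p_t)-t|\le C\sqrt\eta$ for $t\in[0,1]$.

Moreover, $\mathbb E[A(p_t)\mid\mathcal F_{S_j}]\le\partial_x\bar h(p_t)$. By (13), the means of the two sides differ by at most $C\sqrt\eta$. Hence

$$\mathbb E\,\big|\mathbb E[A(p_t)\mid\mathcal F_{S_j}]-t\big|\le C\sqrt\eta.$$

By monotonicity, $\{I_j<i\}=\{A(p_{i/Q})=1\}$. Summing over $i$, we obtain

$$\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(I_j\mid\mathcal F_{S_j}),\ \mathrm{Unif}\{0,\dots,Q-1\}\big)\le CQ\sqrt\eta.\tag{18}$$

*Step 5: counting.* Take $Q=\lfloor c\eta^{-1/2}\rfloor$, with $c$ and $\eta$ small enough that (14), (16), (17) and (18) are each at most $\delta:=5/K$.

For $i>j$, the label $\hat I_i$ is known by time $T_j$. By (16) and (17), the vector $(I_{j+1},\dots,I_J)$ therefore agrees with an $\mathcal F_{S_j}$-measurable vector except with probability $J\delta$.

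By (18), replacing $I_j$ with an independent uniform label changes the law of $(I_j,\dots,I_J)$ by at most $(2J+1)\delta$ in total variation. Thus $\mathbf I=(I_1,\dots,I_J)$ is within $3J^2\delta$ of the uniform law on $Q^J$ points.

On the other hand, $\hat{\mathbf I}=\check{\mathbf I}$ with probability at least $1-2J\delta$. The first vector is $\mathcal F_{T_0}$-measurable. The conditional law of the second, given $\mathcal F_{T_0}$, depends only on $n_{T_0}$. Let $\Upsilon(n_{T_0})$ be its most likely value. Then

$$\mathbb P\big(\check{\mathbf I}=\Upsilon(n_{T_0})\big)\ge1-2J\delta,\qquad\mathbb P\big(\mathbf I=\Upsilon(n_{T_0})\big)\ge1-3J\delta.$$

The range of $\Upsilon$ therefore has at least $(1-6J^2\delta)Q^J=0.7\,Q^J$ elements. The network has at least that many nodes. $\blacksquare$

**Proof of Theorem VI.1.** Let $s$ be the fourth coordinate. For $1\le j\le J$, choose a nonnegative tent function $\lambda_j(s)$, made of three ReLUs, with

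$$\lambda_j\big(i/(2J)\big)=\mathbf 1_{i=j}\qquad(0\le i\le J).$$

In (3), replace each bias by $\tau\sum_j\lambda_j(s)b^{(j)}$, where $b^{(j)}$ is its value in the definition of $\Phi_j$. Call the output $\tilde f$. By homogeneity,

$$\tilde f\big(\tau p,j/(2J)\big)=\tau\Phi_j(p)\qquad(0\le j\le J).$$

Riemann sums for the integrals in (3) converge uniformly. They give depth-$L$ networks with $\nu_1\le N:=M+C\tau$. Hence $f_\tau:=\tilde f/N$ belongs to $\mathcal B_1^L$.

Let $g$ satisfy the hypotheses. The function $f_\tau-g$ is 3-Lipschitz. If its absolute value equals $t$ somewhere on $\mathbf B^4$, it is at least $t/2$ on a set of measure $c\min\{1,t\}^4$. The $L^2$ bound $\tau^6$ therefore gives $\|f_\tau-g\|_\infty\le C\tau^2$.

For small $\tau$, all points $(\tau p,j/(2J))$ with $p\in[-11,11]^3$ lie in $\mathbf B^4$. Define

$$g_j(p)=N\tau^{-1}g\big(\tau p,j/(2J)\big).$$

These networks share their weights and satisfy Lemma VI.2 with $\eta=C\tau$. Proposition VI.3 then applies with $\eta=C\sqrt\tau$. It gives at least

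$$c\tau^{-J/4}\ge c\tau^{-(L-4)/8}$$

neurons.

A network of width $m$ has at most $Dm$ neurons. Taking $\tau$ to be a small multiple of $m^{-8/(L-4)}$ proves the lower bound on the error. The upper bound is Theorem IV.1. $\blacksquare$

### C. Proofs of the Results in Section VII

**Proof of Corollary VII.1.** For $F=F_a$, we have $a_-=2a-1>a$. Apply Theorem V.1 with $m=\lfloor\lambda^{-a}\rfloor$. There is a target for which every network of this width with $\nu_1\le F_a$ has squared error at least $c\lambda^{a/(2a-1)}$. For small $\lambda$, this exceeds $2F_a\lambda$. Every other network pays at least $F_a\lambda$ in penalty. $\blacksquare$

**Proof of Corollary VII.2.** Take $\tau=n^{-\beta}$ and $f_n^*=f_\tau$. Write $\|\cdot\|_n$ for the empirical norm.

On any sample in $\mathbf B^4$, the Rademacher complexity of $\mathcal B_2^L$ is $O_L(n^{-1/2})$ [2]. The standard comparison of Gaussian and Rademacher averages gives

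$$\Xi:=\sup_{g\in\mathcal B_2^L}\Big|\frac1n\sum_i\epsilon_ig(x_i)\Big|=O_{\mathbb P}\big(\sqrt{\log n/n}\big).$$

Symmetrization and contraction give

$$\sup_{h\in3\mathcal B_2^L}\big|\|h\|_n^2-\|h\|_{L^2(P)}^2\big|=O_{\mathbb P}(n^{-1/2}).$$

Compare a minimizer $\hat g$ with networks of norm at most one that converge to $f_\tau$. This gives

$$\tfrac12\|\hat g-f_\tau\|_n^2+(\lambda-\Xi)\nu_2(\hat g)\le\lambda+\Xi.$$

Hence

$$\nu_2(\hat g)\le1+O_{\mathbb P}\big(n^{\alpha-1/2}\sqrt{\log n}\big),\qquad\|\hat g-f_\tau\|_{L^2(P)}=O_{\mathbb P}(n^{-\alpha/2}).$$

By the choice of $\beta$, both hypotheses of Theorem VI.1 hold with probability tending to one. $\blacksquare$

## References

[1] H. Yu. The mathematical theory of double descent as shrinkage not overfitting: Matching bounds for path-regularized multilayer neural networks. arXiv:2503.02129.

[2] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics. arXiv:2007.15623, 2020.

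[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[4] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[5] A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

[6] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.

[7] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[8] G. Ongie and R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

[9] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.

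[10] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[11] T. Rainforth, R. Cornish, H. Yang, A. Warrington and F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

[12] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001; M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[13] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[14] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.

[15] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[16] B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

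[17] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.
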